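# Automatic Differentiation and Adaptive Processes

Claude

*Autonomous unpublished manuscript*

We study the automatic differentiation of programs that solve a parameter-dependent equation by an adaptive Galerkin method, with refinement and stopping rules that look at the solution only. We suppose that the problem is smooth, that the discretization is uniformly stable, and that the spaces come from bisection meshes or from a Riesz basis. Then, for almost every parameter and whatever the refinement rule, an error $\varepsilon$ on the solution implies an error $O(\varepsilon^{1/3})$ on its computed derivative. The exponent $1/3$ is optimal. We also find the critical exponents for higher derivatives and for solutions with a given approximation rate. For constant-coefficient diffusion problems on Lipschitz polygons with square-integrable data, we show that refining the elements with the largest residuals gives first derivatives with error $O(N^{-\sigma})$ on $N$ elements, for every $\sigma<1/2$ and almost every parameter.

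Key words: automatic differentiation, adaptive finite elements, stopping criterion, sensitivity, maximal function.

## 1 Introduction

Automatic differentiation turns a program that evaluates a function into a program that evaluates its derivatives. It differentiates the operations that were executed and ignores the tests that selected them. If the program only approximates a function $u\mapsto y(u)$, and stops when the approximation is judged good enough, nothing in it has checked the derivative.

Gilbert [12] asked how far the accuracy detected by the stopping criterion carries over to the derivatives. He set this quantitative question aside as difficult, and proved that the derivatives converge asymptotically when the program iterates a smooth local contraction. His analysis has been extended to secant methods [13], to the reverse mode [8], to nonsmooth maps [5], and to maps that vary with the iteration [16]. In these works the state lies in a fixed space, and the derivatives converge because the iteration damps every error, whether or not it is present in the solution.

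We consider a class of processes for which this mechanism is absent. Let $y(u)$ solve an equation $F(y,u)=0$ in a Hilbert space $V$. An *adaptive process* computes the Galerkin solution $y_T(u)$ on a mesh $T$, estimates its error, and refines $T$ until a stopping criterion is met. The final mesh depends on $u$, but only through tests. Automatic differentiation therefore returns $y_T'(u)$, the derivative on the frozen mesh.

This derivative can be wrong. If

$$y(u)=u\,w, \tag{1}$$

with $w$ not representable on the initial mesh, the process stops at once for $u=0$. It returns the exact solution and a false derivative, whatever the tolerance. Interpolation inequalities in $u$ do not help: $y-y_T$ is known to be small only where the mesh $T$ is selected, which may be a single point. Nor can the meshes be treated one at a time, since their number grows exponentially with their size.

The established remedy is to change the program. One adds error estimators for adjoint problems [3], or for the derivative with respect to each parameter [2]; the latter work proves optimal rates when the load depends linearly on the parameters. Related difficulties in adaptive time stepping are discussed in [11]. We know of no general error bound for the derivatives when the mesh is adapted to the solution alone.

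We answer Gilbert's question for these processes. In Section 2 we suppose that the problem is smooth, that the discretization is stable, and that the spaces are *local* in a sense covering finite elements on bisection meshes, in any dimension and of any degree. Theorem 1 states that, for almost every $u$ and for **all** meshes $T$,

$$\|y'(u)-y_T'(u)\|\le \Gamma(u)\,\|y(u)-y_T(u)\|^{1/3}, \tag{2}$$

where $\Gamma$ is locally square integrable. Theorem 2 raises the exponent to any number below $(2s+1)/(2s+3)$ if $y$ is $C^\infty$ in $u$ and $y(u)$ can be approximated at the rate $N^{-s}$ with $N$ elements. Neither $1/3$ nor $(2s+1)/(2s+3)$ can be exceeded.

Section 3 shows that a stopping criterion imposed on each element gives more. For diffusion problems in one or two dimensions, under a standard regularity hypothesis, we study the process that refines the largest residuals. If the solution and the data can be approximated at the rate $N^{-s}$, its first derivatives converge almost everywhere like $N^{-\sigma}$ for every

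$$\sigma<\min\Big\{s,\ \frac{(2s+1)^2}{4s+6}\Big\}. \tag{3}$$

The threshold equals $s$ when $s\le 1/2$, which is the case of linear elements in the plane. For integer $s$, it is attained by a one-dimensional problem with polynomial data. All three theorems treat derivatives of any order. Section 4 deals with inner iterations, prescribed parameters, and other refinement rules.

The main new ingredient is Lemma 2, which controls all meshes with one maximal function. It combines the classical sublevel set estimate (see [6]) with the use of maximal functions in pointwise interpolation inequalities (see [15]). We also rely on Veeser's localization of the best approximation error [20], on multiwavelets in the manner of [1], and on the link between approximation rates and $\ell^p$ spaces [9].

## 2 A Class of Safe Adaptive Processes

Let $V$ be a real Hilbert space and $(V_T)_{T\in\mathbb T}$ a countable family of finite-dimensional subspaces. We call the indices $T$ meshes and write $D_T(v)=\operatorname{dist}(v,V_T)$. For a sequence $a$ indexed by a countable set $\Lambda$ and for $S\subset\Lambda$, we denote by $|a|_{q,S}$ the $\ell^q$ norm of its restriction to $S$. We omit $S$ when $S=\Lambda$. Constants denoted by $C$ never depend on the mesh.

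We say that the family is *local* if there are a bounded linear map $J:V\to\ell^2(\Lambda)$ and sets $S_T\subset\Lambda$ with finite complements such that

$$C^{-1}|Jv|_{2,S_T}\le D_T(v)\le C\,|Jv|_{2,S_T},\qquad v\in V,\ T\in\mathbb T. \tag{4}$$

The spans of the finite subsets of a Riesz basis form a local family, $Jv$ being the sequence of coefficients of $v$. This covers adaptive wavelet and Fourier methods.

Finite element spaces are local too. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron and $V=H_0^1(\Omega)$. Let $\mathbb T$ consist of the conforming meshes obtained from a simplicial mesh $T_0$ by newest vertex bisection, and let $V_T\subset V$ consist of the continuous piecewise polynomials of degree at most $m\ge1$. With $\|\cdot\|_K$ the norm of $L^2(K)$, set $D_K(v)=\inf_{P\in\mathbb P_m}\|\nabla(v-P)\|_K$. Veeser [20, Theorem 3.2 and Corollary 3.1] proved that

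$$\sum_{K\in T}D_K(v)^2\le D_T(v)^2\le C\sum_{K\in T}D_K(v)^2, \tag{5}$$

where $C$ depends only on $d$, $m$ and shape regularity.

To deduce (4), let $W_K\subset L^2(\Omega)^d$ be the space of fields $1_K\nabla P$, $P\in\mathbb P_m$. If $K'$ and $K''$ are the children of $K$, let $H_K$ be the orthogonal complement of $W_K$ in $W_{K'}\oplus W_{K''}$. The spaces $H_K$ are mutually orthogonal. Since piecewise constant fields are dense, $L^2(K)^d$ is the orthogonal sum of $W_K$ and of the spaces $H$ attached to $K$ and its descendants. Let $Jv$ list the coefficients of $\nabla v$ in orthonormal bases of all the $H_K$, and let $S_T$ gather the indices attached to simplices contained in an element of $T$. Then $|Jv|_{2,S_T}^2=\sum_{K\in T}D_K(v)^2$, which gives (4). The cardinality of $\Lambda\setminus S_T$ is proportional to $\#T-\#T_0$.

We now describe the equation. Fix an integer $r\ge1$, an open set $U\subset\mathbb R^n$ and a compact cube $Q\subset U$. Throughout this section we make three hypotheses.

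* The family $(V_T)$ is local.
* The maps $F:V\times U\to V'$ and $y:U\to V$ are of class $C^{r+1}$, and $F(y(u),u)=0$.
* There is $\gamma>0$ such that, for all $u\in Q$, $T\in\mathbb T$ and $v\in V_T$,

$$\sup_{w\in V_T,\ \|w\|\le1}\langle F_y'(y(u),u)v,w\rangle\ge\gamma\|v\|. \tag{6}$$

Condition (6) holds, for instance, when $F'_y$ is uniformly coercive. By compactness there is $\rho>0$ such that, at all points $(z,u)$ with $u\in Q$ and $\|z-y(u)\|\le\rho$, condition (6) holds with $\gamma/2$ and the derivatives of $F$ of order at most $r+1$ are uniformly bounded.

A *Galerkin solution* is a vector $y_T(u)\in V_T$ within $\rho$ of $y(u)$ such that $F(y_T(u),u)$ vanishes on $V_T$. Our statements concern all meshes that carry one. If $F$ is affine in $y$, we can take $\rho$ so large that every mesh does, and Céa's lemma gives $\|y(u)-y_T(u)\|\le CD_T(y(u))$.

By the implicit function theorem, $y_T$ extends to a $C^{r+1}$ function near $u$. Its derivatives are those delivered by automatic differentiation when the discrete equation is solved exactly. We set

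$$E_T^r(u)=\max_{0\le j\le r}\|y^{(j)}(u)-y_T^{(j)}(u)\|,\qquad c(u)=Jy(u).$$

The stopping criterion controls $E_T^0$, and we want to bound $E_T^r$.

Fix a finite set $\Xi$ of unit vectors such that a symmetric $j$-linear form on $\mathbb R^n$, $j\le r$, is determined by its values at the points $(\xi,\dots,\xi)$, $\xi\in\Xi$. For $r=1$ we take the coordinate vectors.

**Lemma 1.** *There is a constant $C$ such that, for all $u\in Q$ and all $T$,*

$$E_T^r(u)\le C\Big(E_T^0(u)+\sum_{\xi\in\Xi}\sum_{j=1}^r D_T\big(\partial_\xi^jy(u)\big)\Big).$$

**Proof.** Differentiating the equation $j$ times in the direction $\xi$ gives

$$F'_y(y,u)\,\partial_\xi^jy+G_j(y,\partial_\xi y,\dots,\partial_\xi^{j-1}y,u)=0.$$

Here $G_j$ involves derivatives of $F$ of order at most $j$ and is polynomial in the derivatives of $y$. The same identity holds for $y_T$ when tested on $V_T$. Let $w\in V_T$ be the best approximation of $\partial_\xi^jy$. If the derivatives of $y_T$ of order less than $j$ are bounded, subtraction gives, on $V_T$,

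$$F_y'(y_T,u)(\partial_\xi^jy_T-w)=F_y'(y_T,u)(\partial_\xi^jy-w)+O\Big(\sum_{i<j}\|\partial_\xi^i(y-y_T)\|\Big).$$

By stability,

$$\|\partial_\xi^j(y-y_T)\|\le C\Big(D_T(\partial_\xi^jy)+\sum_{i<j}\|\partial_\xi^i(y-y_T)\|\Big).$$

In particular $\partial_\xi^jy_T$ is bounded, and the result follows by induction on $j$. □

In view of (4), the danger comes from coefficients that are much smaller than their derivatives, since the process may neglect them. We measure their total weight by

$$M_{p,r}(a,b)=\sup_{\delta>0}\ \frac1\delta\sum_{\lambda:\ |a_\lambda|<\delta^r|b_\lambda|}|b_\lambda|^p .$$

We shall use the Hardy–Littlewood inequality. For a finite positive measure $\mu$ on $\mathbb R$, the function $\mu^*(t)=\sup_{\delta>0}\mu([t-\delta,t+\delta])/\delta$ satisfies $\operatorname{meas}\{\mu^*>L\}\le C\mu(\mathbb R)/L$.

**Lemma 2.** *Let $I=[t_0,t_1]$ and $c\in C^{r+1}(I;\ell^2(\Lambda))$. For every $L>0$,*

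$$\operatorname{meas}\big\{t\in I: M_{2,r}(c(t),c^{(r)}(t))>L\big\}\le\frac{C_r}{L}\Big(|c^{(r)}(t_0)|_2^2+\int_I|c^{(r)}|_2\,|c^{(r+1)}|_2\Big).$$

**Proof.** We first associate a measure with one component $\varphi=c_\lambda$. Let $g=|\varphi^{(r)}|$, and let $\nu(h)$ be the number of solutions of $g(t)=h$. The area formula gives

$$\int_0^\infty h\,\nu(h)\,dh=\int_I|\varphi^{(r)}\varphi^{(r+1)}|.$$

For each $j\in\mathbb Z$ with $2^j<\max g$, choose $h_j\in[2^j,2^{j+1})$ at which $\nu$ is at most its mean over that interval. The set $\{g>h_j\}$ has at most $1+\nu(h_j)$ components. By Rolle's theorem, each of them contains at most $r(r+1)/2$ zeros of the functions $\varphi,\dots,\varphi^{(r-1)}$. Let $Z_j$ consist of these zeros and of the endpoints of the components.

Let $\mu_\lambda$ place the mass $4^{j+2}$ at each point of $Z_j$, for every such $j$. Then

$$\mu_\lambda(\mathbb R)\le C_r\Big(\max g^2+\int_0^\infty h\nu(h)\,dh\Big)\le C_r\Big(g(t_0)^2+\int_I|\varphi^{(r)}\varphi^{(r+1)}|\Big). \tag{7}$$

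Now suppose that $|\varphi(t)|<\delta^rg(t)$. Take $j$ with $2^{j+1}\le g(t)<2^{j+2}$, so that $g(t)>h_j>g(t)/4$. Let $R=\operatorname{dist}(t,Z_j)$. We claim that

$$|\varphi(t)|\ge h_jR^r/r!.$$

We may assume $R>0$. On $I'=(t-R,t+R)$ we have $g>h_j$, and none of $\varphi,\dots,\varphi^{(r)}$ vanishes. Hence $|\varphi^{(r-i)}|$ is monotone on $I'$ for $1\le i\le r$. Integrating from the endpoint where it is smaller, we obtain by induction on $i$

$$|\varphi^{(r-i)}(x)|\ge h_j\operatorname{dist}(x,\partial I')^i/i!,\qquad x\in I'.$$

This proves the claim. It follows that $R\le(4\,r!)^{1/r}\delta\le4r\delta$, and therefore

$$g(t)^2\le4^{j+2}\le\mu_\lambda([t-4r\delta,t+4r\delta]).$$

Summing over $\lambda$, we get $M_{2,r}(c(t),c^{(r)}(t))\le4r\,\mu^*(t)$ with $\mu=\sum_\lambda\mu_\lambda$. The result follows from (7), the Cauchy–Schwarz inequality, and the Hardy–Littlewood inequality. □

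**Theorem 1.** *Suppose that the three hypotheses above hold. Then*

(*i*) *for every $u\in Q$ outside a countable union of $C^1$ hypersurfaces, and for every sequence of meshes, $E^0_{T_k}(u)\to0$ implies $E^r_{T_k}(u)\to0$; and*

(*ii*) *there is a measurable function $\Gamma:Q\to[0,\infty]$, with $\operatorname{meas}\{\Gamma>L\}\le CL^{-2-1/r}$ for all $L>0$, such that*

$$E_T^r(u)\le\Gamma(u)\,E_T^0(u)^{1/(2r+1)}$$

*for all $T$ and all $u$ with $\Gamma(u)<\infty$.*

**Proof.** For $\lambda\in\Lambda$ and a multi-index $\alpha$ with $|\alpha|<r$, the set where $\partial^\alpha c_\lambda=0$ and $\nabla\partial^\alpha c_\lambda\ne0$ is a $C^1$ hypersurface. Let $u$ lie on none of these. Then $c_\lambda(u)=0$ forces all derivatives of $c_\lambda$ of order at most $r$ to vanish at $u$.

If $E^0_{T_k}(u)\to0$, then $|c(u)|_{2,S_{T_k}}\to0$ by (4). Each $\lambda$ with $c_\lambda(u)\neq0$ therefore belongs to $S_{T_k}$ for finitely many $k$ only. By dominated convergence, $|\partial_\xi^jc(u)|_{2,S_{T_k}}\to0$ for $j\le r$. Lemma 1 and (4) give (i).

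For (ii), consider sequences $a,b$ with $M=M_{2,j}(a,b)<\infty$. Splitting a set $S$ according to whether $|a_\lambda|<\delta^j|b_\lambda|$, we find

$$|b|_{2,S}^2\le\delta M+\delta^{-2j}|a|_{2,S}^2\qquad\text{for all }\delta>0.$$

Optimizing in $\delta$ gives

$$|b|_{2,S}\le\sqrt2\,M^{j/(2j+1)}\,|a|_{2,S}^{1/(2j+1)}. \tag{8}$$

Now set

$$M(u)=1+\max_{\xi\in\Xi,\ 1\le j\le r}M_{2,j}\big(c(u),\partial_\xi^jc(u)\big).$$

This function is lower semicontinuous, hence measurable. We apply Lemma 2 on each segment of $Q$ parallel to $\xi$ and use Fubini's theorem. This gives $\operatorname{meas}\{M>L\}\le C/L$. Since $|c(u)|_{2,S_T}\le CE_T^0(u)\le C\rho$, Lemma 1, (4) and (8) yield (ii) with $\Gamma=CM^{r/(2r+1)}$. □

Note that $\Gamma\in L^2(Q)$. If a program achieves the tolerance $\varepsilon$ throughout $Q$, the root mean square error of its first derivative is thus $O(\varepsilon^{1/3})$.

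Example (1) shows that an exceptional set is unavoidable. Locality cannot be dropped either. Take $V=\mathbb R^2$ and $F(z,u)=z-(\cos u,\sin u)$, and let the $V_T$ be the lines of rational slope. For every $u$, lines approaching $y(u)$ give $y_T(u)\to y(u)$ but $y_T'(u)\to0$.

The exponent improves when the solution is well approximable. We say that $v\in V$ *has rate* $s>0$ if

$$\inf\{D_T(v):\#(\Lambda\setminus S_T)\le N\}=O(N^{-s}).$$

By (4), the $2N$-th largest entry of $Jv$ in modulus is then $O(N^{-s-1/2})$. Hence $Jv\in\ell^p$ for all $p>2/(2s+1)$. The following lemma replaces (8).

**Lemma 3.** *Let $0<p<2\le q\le\infty$ and*

$$0<\theta<\min\Big\{\frac1{1+rp},\ \frac{1/p-1/2}{1/p-1/q}\Big\}. \tag{9}$$

*If $M_{p,r}(a,b)\le M$ and $\sum_\lambda|b_\lambda|^p\le M$, then $|b|_{2,S}\le CM^{(1-\theta)/p}|a|_{q,S}^\theta$ for all $S\subset\Lambda$, where $C$ depends only on $p,q,r,\theta$.*

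**Proof.** Let $\tau=|a|_{q,S}$, and let $b_1\ge b_2\ge\cdots$ be the nonzero values of $|b_\lambda|$ on $S$. Among the first $k$ indices, at least $k/2$ satisfy $|a_\lambda|\le\tau(2/k)^{1/q}$. Hence $kb_k^p/2\le M\delta$ whenever $\delta^r>\tau(2/k)^{1/q}/b_k$. This gives the first of the two bounds

$$b_k^{1+rp}\le CM^r\tau\,k^{-r-1/q},\qquad b_k^p\le M/k,$$

and the second is immediate. Raise them to the powers $\theta$ and $(1-\theta(1+rp))/p$, respectively, and multiply:

$$b_k\le CM^{(1-\theta)/p}\,\tau^\theta\,k^{-1/p+\theta(1/p-1/q)}.$$

By (9), the exponent of $k$ is less than $-1/2$, so the squares can be summed. □

Define

$$\alpha_r(s)=\frac{2s+1}{2s+1+2r},\qquad\beta_r(s)=\min\Big\{\alpha_r(s),\ \frac{2s}{2s+1}\Big\}.$$

The next theorem assumes nothing about the approximation rates of the derivatives, and no uniformity in $u$ of the rate of $y(u)$.

**Theorem 2.** *Suppose in addition that $y$ is of class $C^\infty$. For almost every $u\in Q$, if $y(u)$ has rate $s$, then the following bounds hold for all $T$, with constants depending on $u$ and $\theta$:*

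(*i*) *$E_T^r(u)\le C\,E_T^0(u)^\theta$, for $0<\theta<\alpha_r(s)$; and*

(*ii*) *$E_T^r(u)\le C\big(E_T^0(u)+|c(u)|_{\infty,S_T}^\theta\big)$, for $0<\theta<\beta_r(s)$.*

**Proof.** We first consider a $C^\infty$ curve $c:I\to\ell^2(\Lambda)$ on a compact interval, with $0<p<2\le q\le\infty$. We show that, for almost every $t$ with $c(t)\in\ell^p$ and every $\theta$ satisfying (9), there is $C$ such that

$$|c^{(r)}(t)|_{2,S}\le C\,|c(t)|_{q,S}^\theta\qquad\text{for all }S\subset\Lambda. \tag{10}$$

Fix integers $L\geq1$ and $R>r$, and let $X$ be the closed set where $\sum_\lambda|c_\lambda(t)|^p\le L$. For $k\ge1$, divide $I$ into $2^k$ intervals of equal length $h$. Call such an interval $I'$ *dense* if $X$ fills at least half of it.

In a dense interval we can choose successively $R$ points $t_i\in X$ at mutual distances at least $h/(4R)$. Let $P$ be the $\ell^2$-valued polynomial of degree less than $R$ that interpolates $c$ at these points. The $j$-th derivatives of the Lagrange basis polynomials are $O(h^{-j})$ on $I'$. Comparing $P$ with a Taylor polynomial of $c$, we get on $I'$

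$$|c-P|_2\le Ch^R,\qquad|c^{(r)}-P^{(r)}|_2\le Ch^{R-r}. \tag{11}$$

Moreover $|P_\lambda^{(r)}|\le w_\lambda:=Ch^{-r}\max_i|c_\lambda(t_i)|$ on $I'$, and $\sum_\lambda w_\lambda^p\le Ch^{-rp}$.

Let $\mu$ place the mass $w_\lambda^p$ at the real part of each complex root of $P_\lambda$, for every $\lambda$ with $P_\lambda\not\equiv0$. Its total mass is at most $Ch^{-rp}$. If all roots of $P_\lambda$ are at distance at least $R\delta$ from $t$, the product rule gives $\delta^r|P_\lambda^{(r)}(t)|\le|P_\lambda(t)|$. Consequently

$$M_{p,r}(P(t),P^{(r)}(t))\le R\,\mu^*(t),\qquad t\in I'.$$

The left side therefore exceeds $h^{-rp-2}$ only on a subset of $I'$ of measure at most $Ch^2$. The union of these subsets over the dense intervals has measure at most $Ch$, which is summable in $k$.

We now use the Borel–Cantelli lemma and Lebesgue's density theorem. For almost every $t\in X$ and all large $k$, the point $t$ lies in a dense interval, and Lemma 3 applies to $(P(t),P^{(r)}(t))$ with $M=h^{-rp-2}$. Write $\tau=|c(t)|_{q,S}$ and $B=r+2/p$. With (11) we obtain, for all $S$ and all large $k$,

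$$|c^{(r)}(t)|_{2,S}\le Ch^{-B}(\tau+h^R)^\theta+Ch^{R-r}.$$

Suppose that $R>B/\theta$. If $\tau>0$ is small, we choose $k$ so that $h^R$ is comparable to $\tau$, and the right side is at most $C\tau^{\theta-B/R}$. The same bound on the left side follows for $\tau=0$ by letting $k\to\infty$, and it is trivial for $\tau$ bounded away from zero. Since $L$ and $R$ are arbitrary integers and (9) is an open condition, (10) follows.

We return to $Q$. Inequality (10) holds for all $S$ as soon as it holds for finite $S$. For fixed $C$, $\theta$ and direction of differentiation, it therefore defines a closed set of parameters. The set where $c(u)\in\ell^p$ is Borel as well, so Fubini's theorem applies. Outside one null set, (10) holds for $\partial_\xi^jc(u)$, for all $\xi\in\Xi$, $1\le j\le r$, $q\in\{2,\infty\}$, and all rational $p\in(0,2)$ with $c(u)\in\ell^p$. Here we have used that the bound in (9) is nonincreasing in $r$.

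As $p$ decreases to $2/(2s+1)$, that bound tends to $\alpha_r(s)$ for $q=2$ and to $\beta_r(s)$ for $q=\infty$. Lemma 1 and (4) complete the proof. □

The exponents in Theorems 1(ii) and 2(i) cannot be increased, even for linear elements. Let $\Omega=(0,1)$, $T_0=\{\Omega\}$, $m=1$, $Q=[0,1]$ and $s\ge0$. For a dyadic interval $K$, denote by $x_K$ its midpoint and by $\psi_K$ its normalized Haar function. Define $y(u)\in H_0^1(\Omega)$ and $F$ by

$$\partial_xy(u)=\sum_{j\ge0}\ \sum_{|K|=2^{-j}}\frac{2^{-j(s+1/2)}}{j+1}\,(u-x_K)^r\,\psi_K,\qquad F(z,u)=-\partial_x^2(z-y(u)).$$

Then $y$ is a polynomial in $u$, the Galerkin solutions are truncations of the series, and $y(u)$ has rate $s$ if $s>0$.

Given $u\in Q$ and $j$, take a mesh that has an element of length $2^{-j}$ containing $u$ and is sufficiently fine elsewhere. Then

$$E_T^0(u)\le2\cdot2^{-jr}w_j,\qquad E_T^r(u)\ge r!\,w_j,\qquad\text{where } w_j^2=2^{-j}\sum_{i\ge j}\frac{4^{-is}}{(i+1)^2}.$$

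Since $w_j=2^{-j(s+1/2)+o(j)}$, the ratio $E_T^r/(E_T^0)^\theta$ is unbounded at **every** $u\in Q$ when $\theta>\alpha_r(s)$. For $s=0$, this threshold is $1/(2r+1)$.

## 3 Application to the Adaptive Finite Element Method

In the last example, the whole error is concentrated on one element. A stopping criterion imposed on each element prevents this and brings Theorem 2(ii) into play.

We use the finite element spaces of Section 2 with $d\in\{1,2\}$, and consider the problem

$$a(y,v):=\int_\Omega A(u)\nabla y\cdot\nabla v=\int_\Omega f(u)\,v,\qquad v\in H_0^1(\Omega). \tag{12}$$

The matrix $A(u)$ is symmetric, positive definite, constant on each element of $T_0$, and $C^\infty$ in $u$. The map $f:U\to L^2(\Omega)$ is $C^\infty$. All hypotheses of Section 2 are then satisfied, for every $r$. We often omit $u$ from the notation.

For $d=2$ we assume the following regularity at the parameter considered. There is $\kappa_0\in(1,2]$ such that, for $1<\kappa\le\kappa_0$, the solution $z$ of (12) with any right side $g\in L^\kappa(\Omega)$ satisfies

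$$\sum_{K\in T_0}\|z\|_{W^{2,\kappa}(K)}\le C_\kappa\|g\|_{L^\kappa(\Omega)}. \tag{13}$$

If $A(u)$ is constant on $\Omega$, this holds on every Lipschitz polygon with any $\kappa_0\in(1,4/3)$; see [14, Chapter 4].

With $h_K=|K|^{1/d}$, the usual residual indicators are

$$\eta_K^2=h_K^2\|f+\operatorname{div}(A\nabla y_T)\|_K^2+h_K\big\|[A\nabla y_T\cdot\mathbf n]\big\|_{L^2(\partial K\cap\Omega)}^2,$$

the jump term being omitted for $d=1$. The stopping criterion tests $\tau_T=\max_{K\in T}\eta_K$.

The *maximum strategy*, with parameter $\zeta\in(0,1]$, starts from $T_0$ and marks the set $\mathcal M_k$ of elements of $T_k$ with $\eta_K\ge\zeta\tau_{T_k}$. It ends if $\tau_{T_k}=0$. For $d=1$, the marked elements are bisected. For $d=2$, the marked triangles and their edge neighbors are bisected through three generations, which creates a vertex inside each of them as in [17]; conformity is then restored by the fewest further bisections.

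For $d=2$ we assume the usual labeling of $T_0$: an interior edge is the refinement edge of both adjacent triangles or of neither. Binev, Dahmen and DeVore [4] proved that then, for any marked sets and a bounded number of prescribed bisections per marked element,

$$\#T_k-\#T_0\le C\sum_{i<k}\#\mathcal M_i. \tag{14}$$

For $d=1$ this is obvious. Finally, define the oscillation and the squared total error by

$$\operatorname{osc}_K=h_K\inf_{P\in\mathbb P_{m-1}}\|f-P\|_K,\qquad\Delta_T=a(y-y_T,y-y_T)+\sum_{K\in T}\operatorname{osc}_K^2.$$

As in [7], we say that *the problem has rate $s$ at $u$* if $\inf\{\Delta_T^{1/2}:\#T\le N\}=O(N^{-s})$. This implies that $y(u)$ has rate $s$. Set

$$\sigma_r(s)=\big(s+\tfrac12\big)\beta_r(s)=\min\Big\{s,\ \frac{(2s+1)^2}{2(2s+1+2r)}\Big\}.$$

**Theorem 3.** *Consider problem (12) with $d\le2$. For almost every $u\in Q$, if the problem has rate $s$ at $u$, and (13) holds there when $d=2$, then*

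(*i*) *every mesh satisfies $E_T^r(u)\le C\tau_T^\theta$, for $0<\theta<\beta_r(s)$; and*

(*ii*) *the maximum strategy reaches any positive tolerance on $\tau_T$ in finitely many steps, and its meshes satisfy*

$$E_{T_k}^r(u)\le C(\#T_k)^{-\sigma},\qquad\text{for }0<\sigma<\sigma_r(s).$$

*The constants depend on $u$ and on the exponent.*

**Proof.** We first show that the indicators control the local best errors: for every $\chi\in(0,1)$,

$$\max_{K\in T}D_K(y)\le C\tau_T^\chi. \tag{15}$$

Since $D_K(y)$ is bounded, it suffices to do so for $\chi$ arbitrarily close to 1. Write $e=y-y_T$ and $\tau=\tau_T$, and note that $D_K(y)\le\|\nabla e\|_K$.

For $d=1$, the Green's functions of the nodes belong to $V_T$, so $e$ vanishes at the nodes. Integration by parts on $K$ and Poincaré's inequality give $\|\nabla e\|_K\le C\eta_K$, and (15) follows.

For $d=2$, we use a duality argument of the kind found in pointwise a posteriori estimates [18]. Integration by parts and the trace inequality give

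$$|a(e,v)|\le C\tau\sum_{K\in T}\big(h_K^{-1}\|v\|_K+\|\nabla v\|_K\big),\qquad v\in V. \tag{16}$$

Let $z$ and $g$ be as in (13), and let $\kappa'$ be the exponent conjugate to $\kappa$. The function $z$ is continuous, and its piecewise linear interpolant $Iz\in V_T$ satisfies

$$h_K^{-1}\|z-Iz\|_K+\|\nabla(z-Iz)\|_K\le C|K|^{1/\kappa'}\|\nabla^2z\|_{L^\kappa(K)}. \tag{17}$$

By Galerkin orthogonality, (16), Hölder's inequality and (13),

$$\Big|\int_\Omega ge\Big|=|a(e,z-Iz)|\le C\tau\|g\|_{L^\kappa}.$$

Thus $\|e\|_{L^{\kappa'}}\le C\tau$.

Next, let $\phi$ be the sum of the hat functions of the three vertices of $K$, and let $\Omega_K$ be its support. Put $X=\|\phi\nabla e\|_\Omega$ and $Y=h_K^{-1}\|e\|_{\Omega_K}$. Taking $v=\phi^2e$ in (16) gives

$$X^2\le CXY+C\tau(X+Y),$$

so that $X\le C(\tau+Y)$. By Hölder's inequality, $Y\le C|K|^{-1/\kappa'}\tau$. Since $\phi=1$ on $K$, we obtain the first of the bounds

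$$D_K(y)\le C|K|^{-1/\kappa'}\tau,\qquad D_K(y)\le C|K|^{1/\kappa_0'}.$$

The second is (17) for $z=y$ and $\kappa=\kappa_0$. Eliminating $|K|$ between them gives (15) with $\chi=\kappa'/(\kappa'+\kappa_0')$, which tends to 1 as $\kappa\to1$.

We now prove (i). Set $G_K^2=D_K(y)^2+\operatorname{osc}_K^2$. By (5) and Céa's lemma, $\Delta_T$ is equivalent to $\sum_{K\in T}G_K^2$. Since $\operatorname{osc}_K$ is bounded and at most $\eta_K$, (15) gives $G_K\le C\tau_T^\chi$ on $T$.

Let $T^*$ be a best mesh with at most $N$ elements. Subdividing an element does not increase the sum of the $G_K^2$, and at most $N$ elements of $T$ are not contained in an element of $T^*$. Hence $\Delta_T\le C(N^{-2s}+N\tau_T^{2\chi})$. Optimizing in $N$, we find

$$\Delta_T\le C\tau_T^{4s\chi/(2s+1)}. \tag{18}$$

Now $E_T^0\le C\Delta_T^{1/2}$ and $|c(u)|_{\infty,S_T}\le\max_{K\in T}D_K(y)$. For $\tau_T\le1$, assertion (i) follows from Theorem 2(ii), (15) and (18), with $\chi$ close to 1. For $\tau_T>1$ it holds because $E_T^r$ is bounded.

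For (ii), write $y_k$, $\tau_k$, $\Delta_k$ for the quantities on $T_k$. We use the discrete lower bound of [17]: for every marked element $K$,

$$\eta_K^2\le C\sum_{K'}\big(\|\nabla(y_{k+1}-y_k)\|_{K'}^2+\operatorname{osc}_{K'}^2\big).$$

Here $K'$ runs over $K$ and, for $d=2$, its edge neighbors. The usual proof applies to every degree $m$. Indeed, $a(y-y_k,v)=a(y_{k+1}-y_k,v)$ on $V_{T_{k+1}}$. This space contains $\psi P$ whenever $P\in\mathbb P_{m-1}$ and $\psi$ is the hat function of the new vertex inside $K'$, or of the midpoint of an interior edge of $K$. One takes for $P$ first the projected element residual, then the jump extended constantly in the normal direction, and uses the equivalence of norms on polynomials.

Subdividing an element at least halves its squared oscillation. Together with Galerkin orthogonality, this gives, for any choice of the marked set,

$$\sum_{K\in\mathcal M_k}\eta_K^2\le C(\Delta_k-\Delta_{k+1}). \tag{19}$$

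For $j\in\mathbb Z$, let $k_j$ be the first index with $\tau_k\le2^{-j}$; it is zero for all sufficiently negative $j$. If $k_j$ is finite and $k_j\le k<k_{j+1}$, each marked indicator exceeds $\zeta2^{-j-1}$. By (19) and (18),

$$\sum_{k_j\le k<k_{j+1}}\#\mathcal M_k\le C4^j\Delta_{k_j}\le C2^{jb},\qquad b=2-\frac{4s\chi}{2s+1}.$$

The marked sets are nonempty, so $k_{j+1}$ is finite. By (14), $\#T_{k_{j+1}}\le C2^{jb}$.

For $k_j\le k<k_{j+1}$, the space $V_{T_k}$ contains $y_{k_j}$ and its derivatives. Lemma 1, Céa's lemma and (i) therefore give

$$E_{T_k}^r\le CE_{T_{k_j}}^r\le C2^{-j\theta}\le C(\#T_k)^{-\theta/b}.$$

These ranges cover every $k$ with $\tau_k>0$, and if $\tau_k=0$ then $E_{T_k}^r=0$ by (i). Finally, $\theta/b\to\sigma_r(s)$ as $\chi\to1$ and $\theta\to\beta_r(s)$. □

Applied to (18), the same count gives $E^0_{T_k}=O((\#T_k)^{-\sigma})$ for all $\sigma<s$. (For the solution itself, a stronger result is proved in [10] for linear elements and a modified maximum strategy.) Since $\sigma_r(s)=s$ exactly when $s\le1/(4r-2)$, the derivatives obtain the same exponents as the solution in that range. In the plane, no hypothesis on the rate is needed.

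**Corollary.** *Let $d=2$. For almost every $u\in Q$ at which (13) holds, the maximum strategy satisfies*

$$\|y'(u)-y_{T_k}'(u)\|\le C(\#T_k)^{-\sigma}\qquad\text{for every }\sigma<1/2.$$

**Proof.** It suffices to check that the problem has every rate $s<1/2$. By (17),

$$G_K\le C|K|^{1/\kappa_0'}\|\nabla^2y\|_{L^{\kappa_0}(K)}+|K|^{1/2}\|f\|_K.$$

Hence $G_K\le C|K|^{1/\kappa_0'}$, and Hölder's inequality gives $\sum G_K\le C$ over any nonoverlapping family. For small $\tau$, the triangles with $G_K>\tau$ thus occupy $O(|\log\tau|)$ generations and number $O(1/\tau)$ in each. Bisect such triangles until none is left. By (14), the resulting mesh has $O(\tau^{-1}|\log\tau|)$ elements, and it satisfies $\Delta_T\le C\sum G_K^2\le C\tau$. □

Recall that $1/2$ is the rate of linear elements on a general smooth function in the plane. For these elements, the corollary therefore leaves no room for a better power of $N$.

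The loss of rate for larger $s$ is real, and it already occurs for polynomial data. Take $\Omega=(0,1)$, $T_0=\{\Omega\}$, and

$$-\partial_x^2y=(x-u)^{m+r-1},\qquad 0<u<1.$$

Uniform meshes show that this problem has rate $s=m$. We claim that, for **every** $u$, the maximum strategy satisfies

$$E_{T_k}^r(u)\ge C^{-1}(\#T_k)^{-\sigma_r(m)},\qquad k\ge1. \tag{20}$$

Indeed, $\partial_xy_T$ is the elementwise $L^2$ projection of $\partial_xy$, and $\partial_x^{m+1}y$ is a nonzero multiple of $(x-u)^r$. By equivalence of norms on polynomials,

$$\eta_K\asymp D_K(y)\asymp h_K^{m+1/2}\big(h_K+\operatorname{dist}(u,K)\big)^r.$$

The last expression decreases under subdivision, so $\tau_k\le C\tau_i$ for $i\le k$.

Let $N=\#T_k$. Choose a subinterval of $\Omega$ of length $1/4$ at distance at least $1/4$ from $u$. It meets an element of length at least $1/(4N)$, whence $\tau_k\ge C^{-1}N^{-m-1/2}$. Now let $K\in T_k$ contain $u$. Its parent was marked at an earlier step, so $h_K^{m+r+1/2}\ge C^{-1}\tau_k$. Since $\partial_x^{m+1}\partial_u^ry$ is a nonzero constant,

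$$E_{T_k}^r(u)\ge D_K(\partial_u^ry)\ge C^{-1}h_K^{m+1/2}\ge C^{-1}N^{-(m+1/2)^2/(m+r+1/2)}.$$

This is (20). For linear elements and $-\partial_x^2y=x-u$, the critical exponent is thus $1$ for the solution and exactly $9/10$ for its computed derivative.

We do not know whether $\sigma_r(s)$ is attained in the plane when it is smaller than $s$, nor whether Theorem 3 holds for $d\ge3$. Our proof of (15) uses $d\le2$. Theorems 1 and 2 have no such restriction.

## 4 Implementation Issues

We have supposed so far that the discrete equations are solved exactly. In practice, refinements alternate with steps of an iterative solver, and the differentiator goes through both. The argument of [12] combines with Theorem 1 to cover this situation for affine problems, written $F(z,u)=L(u)(z-y(u))$. Consider

$$z_{k+1}=z_k-B_k(u)F(z_k,u),$$

where the spaces $V_{T_k}$ are nested, with repetitions allowed, and $z_0(u)\in V_{T_0}$ is differentiable. Suppose that the linear maps $B_k(u):V'\to V_{T_k}$ and their derivatives in $u$ are bounded uniformly in $k$. Suppose also that $I-B_kL$ contracts $V_{T_k}$ by a factor $\omega<1$ in a fixed equivalent norm, which we use below.

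Denote a directional derivative by a dot, and let $w_k=\dot y_{T_k}\in V_{T_k}$. Differentiating the iteration gives

$$\dot z_{k+1}-\dot y=(I-B_kL)(\dot z_k-w_k)+(I-B_kL)(w_k-\dot y)+O(\|z_k-y\|).$$

Since $z_k\in V_{T_k}$, Céa's lemma and (2) give $\|w_k-\dot y\|\le C\Gamma(u)\|z_k-y\|^{1/3}$. If $\Gamma(u)<\infty$ and the iterates are bounded, it follows that

$$\|\dot z_{k+1}-\dot y\|\le\omega\|\dot z_k-\dot y\|+C\|z_k-y\|^{1/3}.$$

For almost every $u$, convergence of the complete program thus implies convergence of its derivatives. If the former is R-linear, so is the latter.

The reverse mode computes the same numbers as the direct mode. For a smooth output $\psi(y(u),u)$, the error of the computed gradient is therefore $O(E_T^1)$ as $E_T^1\to0$. This holds although the mesh has not been adapted to the adjoint equation.

A user may need the derivative at a prescribed interior point $u_0$ of $Q$, which could be exceptional. It is then enough to run the unchanged program at a point $u$ drawn uniformly from a small cube of side $h$ centered at $u_0$. Lemma 2, applied on the segments of this cube parallel to the axes, shows that $M(u)>L$ with probability at most $C/(Lh)$. If the program achieves the tolerance $\varepsilon$, then with probability at least $1-\delta$,

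$$\|y_T'(u)-y'(u_0)\|\le C\Big(h+\big(\varepsilon/(\delta h)\big)^{1/3}\Big).$$

The choice $h=\varepsilon^{1/4}$ gives an error $O(\delta^{-1/3}\varepsilon^{1/4})$ at every such $u_0$, with one run and no finite differences.

Finally, many codes use Dörfler's bulk marking and stop on the global estimator $\eta=(\sum_K\eta_K^2)^{1/2}$. For a sufficiently small bulk parameter they achieve $\eta=O(N^{-s})$ with $N$ elements [19, 7]. Theorems 1 and 2 apply to them as they stand. In the setting of Section 3, the better rate of Theorem 3 can be obtained by a final pass: fix $\tau=\eta/\sqrt N$, and refine as in Section 3 the elements with $\eta_K>\tau$ until none is left.

Since $\Delta_T\le C\eta^2$ at the start of this pass, (19) shows that it marks $O(N)$ elements in all. The starting mesh can itself be generated from $T_0$ with at most $N$ markings, so the final mesh has $O(N)$ elements by (14). As $\tau=O(N^{-s-1/2})$, Theorem 3(i) gives $E_T^r=O(N^{-\sigma})$ for every $\sigma<\sigma_r(s)$, at almost every parameter. The pass uses only the residuals of the solution, whatever the number of parameters.
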